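# A Multiplier-Free Proof of Mangasarian's Least Norm Theorems for Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mangasarian showed that, for a solvable linear complementarity problem (LCP), global solutions of certain perturbed quadratic programs accumulate only at least 2-norm solutions, with nondecreasing norms, as the perturbation decreases strictly to zero. For monotone problems he also characterized when a nonzero perturbation is already exact. We give short self-contained proofs of both theorems. The first proof condenses the classical penalty argument into one two-sided inequality. The second replaces Lagrange multipliers and the perturbation theory of linear programs by the pigeonhole principle. It applies to every solvable LCP, monotone or not: all small perturbations share a solution if and only if each least 2-norm solution of the LCP is also the least 2-norm solution of the linearization around itself.

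---

Given a real $n\times n$ matrix $M$ and a vector $q\in R^n$, the linear complementarity problem asks for an $x$ with

$$Mx+q\ge 0,\quad x\ge 0,\quad x(Mx+q)=0 \tag{1}$$

Mangasarian [10] proved two theorems about finding a least 2-norm solution of a solvable problem (1) through the quadratic programs (2) below. His convergence theorem [10, Theorem 1] holds for arbitrary $M$ and is deduced from four general results on exterior penalty functions [9]. His finite perturbation theorem [10, Theorem 5] gives a necessary and sufficient condition for positive semidefinite $M$. Its proof combines the structure of the solution set [1], perturbation theorems for linear programs [11], and the Karush-Kuhn-Tucker conditions of two auxiliary problems. Later work treats finite perturbation of convex programs through a linearized problem [5] or the existence of a Lagrange multiplier [7]. For linear programs there is also a proof based on representing a polyhedron by extreme points and directions [2, Appendix A].

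We prove both theorems in full (Theorems 1 and 3 below) without invoking any of these results. For the convergence theorem the gain is modest, since our proof is a condensed form of the classical one [6, 8]. The substantial simplification is in the finite perturbation theorem. It needs no multipliers, theorem of the alternative, error bound or representation theorem for polyhedra. We use only that finitely many constraints have finitely many subsets, and that a derivative vanishes at an interior minimum. Monotonicity plays no part in this argument, so the characterization extends to arbitrary $M$. We write $xy$ for the scalar product and $\|x\|$ for the 2-norm. Positive semidefinite matrices need not be symmetric.

Put

$$g(x):=x(Mx+q),\qquad X:=\{x\mid Mx+q\ge0,\ x\ge0\}$$

Then $g\ge0$ on $X$, and the solutions of (1) are the zeros of $g$ in $X$. For $\varepsilon\ge0$ the perturbed program is

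$$\min_{x\in X}\ g(x)+\frac{\varepsilon}{2}\|x\|^2 \tag{2}$$

and a solution of (2) always means a global one. Suppose that (1) is solvable. Its solution set is closed, so it has a point of least norm. For $\varepsilon>0$ the objective of (2) is at least $\frac\varepsilon2\|x\|^2$ on the nonempty closed set $X$, so (2) has a solution. For $\varepsilon=0$ the solutions of (2) are exactly those of (1). This last fact lets a single inequality serve for all the comparisons in the first theorem.

**1. Theorem** (Mangasarian [10, Theorem 1]) Let (1) be solvable, with a least 2-norm solution $\bar x$. Let the positive numbers $\varepsilon_i$ decrease strictly to zero, and let $x^i$ be any solution of (2) for $\varepsilon=\varepsilon_i$. Then

(a) $0\le g(x^{i+1})\le g(x^i)$

(b) $\|x^{i+1}\|\ge\|x^i\|$

(c) $\|x^i\|\le\big(\|\bar x\|^2-\frac{2}{\varepsilon_i}g(x^i)\big)^{1/2}\le\|\bar x\|$

(d) Any $x^i$ with $g(x^i)=0$ is a least 2-norm solution of (1).

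(e) $g(x^i)\to0$

(f) $\|x^i\|\to\|\bar x\|$

(g) The sequence $\{x^i\}$ is bounded, all its accumulation points are least 2-norm solutions of (1), and $g(x^i)/\varepsilon_i\to0$. If $\bar x$ is the only least 2-norm solution, then $x^i\to\bar x$.

**Proof** Let $x$ and $y$ solve (2) for parameters $\varepsilon>\delta\ge0$ respectively, and put $D:=\frac12(\|y\|^2-\|x\|^2)$. Testing each point in the other's program gives

$$\delta D\ \le\ g(x)-g(y)\ \le\ \varepsilon D \tag{3}$$

Hence $D\ge0$, and so $g(x)\ge g(y)$. The choice $x=x^i$, $y=x^{i+1}$ proves (a) and (b). The choice $x=x^i$, $y=\bar x$, $\delta=0$ turns (3) into

$$0\ \le\ \frac{g(x^i)}{\varepsilon_i}\ \le\ \frac12\big(\|\bar x\|^2-\|x^i\|^2\big) \tag{4}$$

This is (c), and it implies (d), (e) and the boundedness of $\{x^i\}$.

Every accumulation point lies in $X$, is a zero of $g$ by (e), and has norm at most $\|\bar x\|$ by (c). It is therefore a least 2-norm solution. With (b) this gives (f), and then (4) gives $g(x^i)/\varepsilon_i\to0$. Finally, a bounded sequence with only one accumulation point converges. ∎

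Inequality (3) is the usual comparison of two penalty problems [6, 8]. Allowing $\delta=0$ removes the need for a separate comparison with $\bar x$, and the optimal values of the penalty problems never have to be studied. The limit $g(x^i)/\varepsilon_i\to0$, stated in [10] for unique $\bar x$, is seen to hold without uniqueness.

We turn to the question of when (2) solves (1) for some $\varepsilon>0$. The gradient of $g$ is $\nabla g(z)=(M+M^T)z+q$. For a solution $z$ of (1), the linearization of (1) around $z$ used in [10] has the solution set

$$L(z):=\{x\in X\mid \nabla g(z)(x-z)=0\} \tag{5}$$

This set is closed and convex and contains $z$, so it has exactly one point of least 2-norm. In the monotone case it is enough to examine one linearization. The following example shows that this is not enough in general.

**2. Example**

$$M=\begin{pmatrix}-1&-1\\ 2&1\end{pmatrix},\qquad q=\begin{pmatrix}1\\-1\end{pmatrix}$$

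The set $X$ is the triangle with vertices $(1,0)$, $(0,1)$ and $(\frac12,0)$. The solutions of (1) are $(1,0)$ and $(0,1)$, both of least norm. At $z=(1,0)$ we have $\nabla g(z)=(-1,0)$ and $L(z)=\{z\}$, so $z$ is the least 2-norm point of $L(z)$. However, at the point $(t,1-2t)$ of $X$, with $0\le t\le\frac12$, the objective of (2) equals

$$t^2+\frac\varepsilon2(1-4t+5t^2)$$

For each $\varepsilon>0$ this is less than $\varepsilon/2$ when $t>0$ is small. Thus neither solution of (1) solves (2) for any $\varepsilon>0$.

The remedy is to examine every least 2-norm solution. In the next theorem, (a) ⇒ (b) and (a) ⇔ (d) together make up [10, Theorem 5], while (a) ⇔ (c) is the extension to arbitrary $M$.

**3. Theorem** Let (1) be solvable. For arbitrary $M$, statement (a) below implies (b) and is equivalent to (c):

(a) There are a point $\bar x$ and a number $\bar\varepsilon>0$ such that $\bar x$ solves (2) for every $\varepsilon\in(0,\bar\varepsilon]$.

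(b) The point $\bar x$ of (a) is a least 2-norm solution of (1).

(c) Every least 2-norm solution $z$ of (1) is the least 2-norm point of $L(z)$.

If $M$ is positive semidefinite, then (1) has exactly one least 2-norm solution, and for any solution $\tilde x$ of (1), statement (a) is also equivalent to:

(d) The least 2-norm solution of (1) is the least 2-norm point of $L(\tilde x)$.

**Proof** (a) ⇒ (b): Apply Theorem 1(g) with $\varepsilon_i=\bar\varepsilon/i$ and $x^i=\bar x$.

(a) ⇒ (c): Let $z$ be a least 2-norm solution of (1). By (b), $g(z)=g(\bar x)$ and $\|z\|=\|\bar x\|$, so $z$ also solves (2) for $\varepsilon=\bar\varepsilon$. Let $y\in L(z)$. The segment from $z$ to $y$ lies in $X$, so the derivative of the objective at $z$ along it is nonnegative:

$$0\le\big(\nabla g(z)+\bar\varepsilon z\big)(y-z)=\bar\varepsilon\,z(y-z)$$

Hence $\|z\|^2\le zy\le\|z\|\,\|y\|$, and $\|z\|\le\|y\|$.

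(c) ⇒ (a): Take $\{\varepsilon_i\}$ and $\{x^i\}$ as in Theorem 1. The $2n$ constraints defining $X$ have finitely many subsets. After passing to a subsequence and renumbering, we may therefore assume that the same constraints are active (hold with equality) at every $x^i$, and that $x^i\to z$, a least 2-norm solution of (1).

Put $d:=x^1-z$. A constraint active at $x^i$ is active at both $x^1$ and $z$, so its value does not change in the direction $d$. The other constraints hold strictly at $x^i$. Thus for each $i$ we have $x^i+td\in X$ for all small $t$ of either sign, and the optimality of $x^i$ gives

$$\big(\nabla g(x^i)+\varepsilon_ix^i\big)d=0 \tag{6}$$

Letting $i\to\infty$ gives $\nabla g(z)d=0$, that is, $x^1\in L(z)$. But $\|x^1\|\le\|z\|$ by Theorem 1(c), and by hypothesis $z$ is the unique least 2-norm point of $L(z)$. Hence $x^1=z$. So $z$ solves (2) for $\varepsilon=\varepsilon_1$ as well as for $\varepsilon=0$. Since the objective is affine in $\varepsilon$, it solves (2) for every $\varepsilon$ in between.

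(c) ⇔ (d): Let $M$ be positive semidefinite. Then $g$ is convex, so the solution set $\{x\in X\mid g(x)\le0\}$ of (1) is convex and has exactly one point $z$ of least 2-norm. It remains to show that $L(z)=L(\tilde x)$. With $h:=\tilde x-z$,

$$0\le hMh=-\tilde x(Mz+q)-z(M\tilde x+q)\le0$$

Thus $h(M+M^T)h=0$. As $M+M^T$ is symmetric and positive semidefinite, $(M+M^T)h=0$, that is, $\nabla g(\tilde x)=\nabla g(z)$. Moreover $\nabla g(z)h=g(\tilde x)-g(z)-hMh=0$. The equations in (5) defining $L(z)$ and $L(\tilde x)$ are therefore the same. ∎

Several of these steps have antecedents. The computation in the last paragraph is the standard one for monotone problems and goes back to Adler and Gale [1]. That the points $x^i$ enter $L(z)$ is an instance of the identification of exposed faces, established in much greater generality by Burke and Moré [3]. Because the $x^i$ are exact minimizers, the single equation (6) suffices here. In the language of programs with complementarity constraints, (c) says that every global minimizer of $\frac12\|x\|^2$ subject to (1) is strongly stationary. Ralph and Wright [12] study penalization locally under strong stationarity and a second order condition, and Dolgopolik [4] gives a general theory of local and global exactness of penalty functions.

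Finally, the solvability of (1), which is tacit in [10, Theorem 5], cannot be omitted from Theorem 3. If $Mx+q=(x_2-1,\ 1)$, then $(0,1)$ solves (2) for every $\varepsilon>0$, although (1) has no solution.
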